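# Posterior Matching for Finite-Alphabet Channels with Arbitrary Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior matching is a sequential method for communicating over a memoryless channel with noiseless feedback. We extend it to causal channels with finite alphabets and arbitrary memory. The message is one point of the unit interval. At each step the interval is cut in a few places, so that the receiver's forecast of the next several outputs is the same as if the input had been drawn from a prescribed law. The scheme uses a shared random seed and a vanishing fraction of parity digits. For almost every seed it achieves the directed information rate of any stationary ergodic input/output process, with no Markov or mixing assumption. With a suitable input law it achieves the feedback capacity of any finite-state channel, defined for the worst initial state. Encoding $n$ symbols takes $n^2\,\mathrm{polylog}\,n$ real arithmetic operations and evaluations of the given conditional probabilities. For finite-state channels and input laws, a variant reproduces the prescribed output law exactly. On every finite-state channel, codes of this kind with polynomially many cuts come within $O(\log n)$ bits, and $O(1/n)$ in error probability, of any feedback code of length $n$. We also treat unknown finite-state channels and the two-user discrete memoryless multiple-access channel.

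## 1 Introduction

Noiseless feedback can make reliable communication remarkably simple. The schemes of Horstein [1] and of Schalkwijk and Kailath [2] represent the message by a real number, refine the receiver's knowledge of it one symbol at a time, and need no codebook. Shayevitz and Feder [3] identified the rule behind both, called it *posterior matching*, and proved that it achieves the mutual information on a large class of memoryless channels.

Feedback matters more when the channel has memory, since it can then increase capacity. The relevant quantity is Massey's directed information [4]. The general coding theorems [5, 6, 7], surveyed in [8], rest on random codebooks of exponential size. Shayevitz and Feder asked for a posterior matching scheme in this setting. They proposed that it should give the outputs their prescribed joint law and the inputs their prescribed marginals. They also expected that a channel of Markov order $d$ would generally need a message point of dimension $d+1$.

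Progress since then has relied on special structure. Matching schemes have been developed for finite-state channels whose state is available to the transmitter, notably unifilar channels [9, 10, 11, 12]. Linear schemes cover stationary Gaussian channels [13]. Outside the matching framework, Ooi and Wornell [14] gave low-complexity multi-phase block schemes for memoryless and finite-state channels. We know of no matching scheme for general channels with a hidden state and intersymbol interference, or for channels of unbounded memory.

The obstacle is as follows. The known finite-alphabet schemes pool the message points that have led the channel to the same state, and match within each pool. In general, every input history leaves the channel in a different condition, so there is nothing to pool. Treating the histories separately cuts the interval into exponentially many pieces.

We avoid pooling altogether. We ask only that the receiver's forecast of the next $d$ outputs be correct. This is a fixed number of linear equations, however many histories there are, so a few cuts suffice. All the remaining choices are made by a shared seed. For finite alphabets, this gives the following.

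- The scheme achieves the directed information rate of every stationary ergodic input/output process (Theorem 4.1). After $n$ steps the interval has $n\,\mathrm{polylog}\,n$ pieces.
- With a suitable input law, it achieves the feedback capacity of every finite-state channel, defined for the worst initial state (Theorem 4.2).
- For finite-state channels and input laws, the matching proposed in [3] can be carried out exactly with a scalar message point (Theorem 5.1).
- On every finite-state channel, any feedback code can be replaced by a matching code with polynomially many pieces. The cost is $O(\log n)$ bits and $O(1/n)$ in error probability (Theorem 5.2).

The contribution is the scheme, since the rates themselves are available from random coding. Two ingredients are added to those of [3]. The first is the seed, which was used for memoryless channels in [15, 16]. Almost every value of it gives a good deterministic scheme, but we do not exhibit one. The second is a sparse set of parity digits in the message point. Example 3.3 shows that exact matching can be incompatible with reliability if nothing of this kind is added.

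Section 2 fixes notation and states two tools. Section 3 introduces the principle, the scheme and its decoder. Section 4 proves achievability, and Section 5 treats exact matching and finite block lengths. Section 6 extends the method to unknown channels and to multiple access. Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations and Definitions

The alphabets $\mathcal X,\mathcal Y$ are finite, logarithms are to base 2, and $x^n=(x_1,\dots,x_n)$. A *channel* is any sequence of conditional probability mass functions (p.m.f.'s) $W_t(y_t|x^t,y^{t-1})$. An *input law* is any sequence $p_t(x_t|x^{t-1},y^{t-1})$. Write
$$p(x^n\|y^{n-1})=\prod_{t\le n}p_t(x_t|x^{t-1},y^{t-1}),\qquad W(y^n\|x^n)=\prod_{t\le n}W_t(y_t|x^t,y^{t-1}).$$
The pair $(p,W)$ defines the *prescribed law* $P(x^n,y^n)=p(x^n\|y^{n-1})W(y^n\|x^n)$. The pair is *stationary ergodic* if $(X_t,Y_t)_{t\ge1}$ is stationary and ergodic under $P$. Probabilities under an actual transmission scheme are denoted by $\mathbb P$.

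A *finite-state channel* (FSC) has a finite state set $\mathcal Z$, an initial law $\alpha_0$, and transition probabilities $M(x,y)_{zz'}=\Pr(Y_t=y,Z_t=z'\mid X_t=x,Z_{t-1}=z)$. Neither terminal observes the state. The *forward vector* is
$$\alpha_t=\alpha_0M(x_1,y_1)\cdots M(x_t,y_t),$$
and $W(y^t\|x^t)=\|\alpha_t\|_1$.

An input law *has state sets* $\mathcal S_t$ if it is of the form $p_t(x_t|s_{t-1},y^{t-1})$, where $s_0$ is fixed and $s_t\in\mathcal S_t$ is a function of $(s_{t-1},x_t,y^t)$. It is *finite-state* if all the $\mathcal S_t$ equal one finite set $\mathcal S$.

### 2.2 Information Theoretic Notions

The *directed information density* and the *directed information* of a pair are
$$i_n=\log\frac{W(Y^n\|X^n)}{P(Y^n)},\qquad I(X^n\to Y^n)=E_P\,i_n=H(Y^n)-\sum_{t\le n}H(Y_t|X^t,Y^{t-1}).$$

The message point $\Theta_0$ is uniform on $[0,1)$, and its binary digits are the message bits. The terminals share an independent *seed*. The input $X_t$ is a function of $\Theta_0$, the seed and $Y^{t-1}$. Given all of these, $Y_t$ has law $W_t(\cdot|X^t,Y^{t-1})$. At each time $n$ the receiver announces an interval $\Delta_n$, whose rate is $R_n=-\frac1n\log|\Delta_n|$.

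A scheme *attains* the rate $I$ if, almost surely (a.s.),
$$\Theta_0\in\Delta_n\ \text{ for all large } n,\qquad \liminf_n R_n\ge I .$$
By Fubini's theorem, the same then holds for almost every fixed seed. The resulting deterministic scheme satisfies $\mathbb P(\Theta_0\notin\Delta_n)\to0$ and $\mathbb P(R_n<R)\to0$ for every $R<I$, which is achievability in the sense of [3].

An *$(n,M,\varepsilon)$ code* is a deterministic feedback code of length $n$, with $M$ equiprobable messages and error probability at most $\varepsilon$. The *feedback capacity* of an FSC is the supremum of the rates of code sequences whose error probability vanishes for every initial state.

### 2.3 Two Tools

The first tool is an unbiased form of Carathéodory's theorem. It is the rounding argument of Beck and Fiala [17], in the randomized form used for balanced sampling by Deville and Tillé [18]. Repeated reduction of this kind is also used to control the number of particles in numerical integration [19].

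**Lemma 2.1 (Rounding).** *Let $\bar a$ be an $N\times|\mathcal X|$ stochastic matrix satisfying $K$ given linear equations. There is a random stochastic matrix $A$ with $EA=\bar a$ that always satisfies these equations and has at most $N+K$ nonzero entries. For fixed $\mathcal X$, it can be sampled with $N\,\mathrm{poly}(K)$ real arithmetic operations.*

*Proof.* See Appendix A. ∎

The second tool is Breiman's ergodic theorem [20], with the required domination supplied by Chung's maximal inequality [21].

**Lemma 2.2.** *Let $(U_t)_{t\in\mathbb Z}$ be a stationary ergodic process on a finite alphabet. Let $F_s=f(U_{s+1}^{s+d})$ and $G_s=g(U_{s+1}^{s+d})$ for fixed functions $f,g$. Then a.s.*
$$-\frac1n\sum_{s<n}\log \Pr(F_s\mid G_s,U_1^s)\longrightarrow H(F_0\mid G_0,U_{-\infty}^0).$$

## 3 Posterior Matching with Look-Ahead

Subsections 3.1 and 3.2 describe how to transmit a uniform point $\Theta\in[0,1)$, using independent uniform seed variables $V=(V_1,V_2,\dots)$. Subsection 3.3 obtains $\Theta$ from $\Theta_0$ and describes the decoder.

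### 3.1 The Basic Principle

In a *splitting scheme*, both terminals maintain a partition of $[0,1)$ into half-open intervals, called *pieces*. Each piece is labelled by the input word that its points would have sent so far. Initially there is one piece, with the empty label.

Suppose that before step $t$ the pieces are $J_1,\dots,J_N$, with labels $\xi_1,\dots,\xi_N\in\mathcal X^{t-1}$. The terminals compute an *allocation*, which is a stochastic matrix $a=(a_j(x))$ depending on $(V^t,y^{t-1})$. Piece $J_j$ is cut into consecutive subintervals of lengths $a_j(x)|J_j|$, for $x\in\mathcal X$. These receive the labels $\xi_jx$, and empty ones are discarded. The transmitter sends the last letter of the label of the piece containing $\Theta$.

Let $\ell_t(x^t)$ be the length of the piece labelled $x^t$, or zero if there is none. It depends on $(V^t,y^{t-1})$. Let $N_n$ be the number of pieces after $n$ steps, and put
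$$L_n=-\log\ell_n(X^n).$$
Thus the piece containing $\Theta$ has length $2^{-L_n}$, and $L_n$ is nondecreasing. We want $L_n$ to be large and $N_n$ to be small.

The *nominal allocation* is $\bar a_j(x)=p_t(x|\xi_j,y^{t-1})$. A scheme is *unbiased* if, for every $y^{t-1}$ and $V^{t-1}$, its allocation averages to $\bar a$ over $V_t$.

**Lemma 3.1.** *In an unbiased scheme, $(X_t,Y_t)_{t\ge1}$ has law $P$. Given $(X^s,Y^s,V^s)$, its continuation has law $P(\cdot|X^s,Y^s)$.*

*Proof.* By construction,
$$\mathbb P(X^n=x^n,Y^n=y^n\mid V)=\ell_n(x^n)\,W(y^n\|x^n).\tag{1}$$
Unbiasedness says that $E[\ell_t(x^t)|V^{t-1}]=\ell_{t-1}(x^{t-1})\,p_t(x_t|x^{t-1},y^{t-1})$. Average (1) successively over $V_n,\dots,V_{s+1}$. ∎

Unbiasedness alone is of little use. Always taking $a=\bar a$ generally creates exponentially many pieces. Letting the seed draw every input creates no new pieces, and conveys nothing. We take a middle course:

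> *The seed should make every choice that has no effect on the receiver's forecast of the next few outputs. The message point should make the rest.*

To state this precisely, define for $0\le s\le n$
$$Q_s(y^n)=\sum_{x^n}\ell_s(x^s)\prod_{t=s+1}^np_t(x_t|x^{t-1},y^{t-1})\;W(y^n\|x^n).\tag{2}$$
This is the output law, given $V^s$, when the scheme runs for $s$ steps and the later inputs are drawn from $p$. We say that step $t$ is *matched with look-ahead $d$* if, at the observed $y^{t-1}$,
$$Q_t(y^{t-1}u)=Q_{t-1}(y^{t-1}u)\qquad\text{for all }u\in\mathcal Y^d.\tag{3}$$
These are $|\mathcal Y|^d$ linear equations in the allocation, and $\bar a$ satisfies them. Summing over the last letters of $u$ shows that they imply the equations for every shorter look-ahead.

**Example 3.1 (BSC).** Take a binary symmetric channel with crossover probability other than $1/2$, and i.i.d. uniform inputs. For any $d$, (3) says that each input must receive posterior probability $1/2$. One cut at the posterior median achieves this. If a fair seed bit decides which side sends $0$, the scheme is unbiased. Up to this relabelling, it is Horstein's scheme.

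**Example 3.2 (Delay).** If $Y_t=X_{t-1}$, the equations with $d=1$ are vacuous, and they allow a scheme that never cuts. With $d=2$ they force each input to receive its prescribed posterior probability. The look-ahead must be long enough to see what an input does.

### 3.2 The Posterior Matching Scheme

Fix $d_t=\lceil\log\log(t+3)\rceil$. The *posterior matching scheme* for $(p,W)$ draws its allocation at step $t$ by applying Lemma 2.1 to $\bar a$ and to the equations (3) with $d=d_t$. The variable $V_t$ supplies the randomness.

**Theorem 3.1.** *For every pair $(p,W)$, this scheme is unbiased, step $t$ is matched with look-ahead $d_t$, and*
$$N_n\le1+n|\mathcal Y|^{d_n}=n\,\mathrm{polylog}\,n .$$
*Its first $n$ steps take $n^2\,\mathrm{polylog}\,n$ real arithmetic operations and evaluations of the $p_t$ and $W_t$.*

*Proof.* The new pieces correspond to the nonzero entries of the allocation, so step $t$ adds at most $|\mathcal Y|^{d_t}$ pieces. Store $W(y^{t-1}\|\xi_j)$ with each piece. The coefficients that one piece contributes to (3) then take $O(d_t(|\mathcal X||\mathcal Y|)^{d_t})=\mathrm{polylog}\,t$ operations and evaluations to compute. The remaining claims follow from Lemma 2.1. ∎

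### 3.3 The Decoding Rule

Some piece has its left endpoint very close to $\Theta$, and there are few pieces. Sparse parity checks will identify such an endpoint.

Form the binary digits of $\Theta$ as follows. The positions that are not perfect squares carry the digits of $\Theta_0$, in order. Position $i^2$ carries the $i$th *check*
$$O_i\oplus\langle G_i,\ \text{the preceding } i^2-1\text{ digits}\rangle ,$$
computed modulo 2. The bits $O_i$ and the entries of the vectors $G_i$ are independent fair seed bits. Because of the $O_i$, the point $\Theta$ is uniform and independent of $(V,G)$.

At time $n$, the receiver considers the left endpoint $\theta$ of each piece. It finds the largest $r(\theta)\le n$ such that the digits of $\theta$ pass checks $1,\dots,r(\theta)$. Let $\theta^*$ maximize $r$, and put
$$\mu_n=\lceil\log(n^2N_n)\rceil,\qquad \rho_n=\max\{r(\theta^*)-\mu_n,\,0\}.$$
The receiver declares that $\Theta$ begins with the first $\rho_n^2$ digits of $\theta^*$. These contain $\rho_n^2-\rho_n$ message bits, which specify a dyadic interval $\Delta_n$. No likelihoods are computed and no target rate is needed.

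**Lemma 3.2.** *For every splitting scheme and every channel, $\mathbb P(\Theta_0\notin\Delta_n)\le n^{-2}$. If $\log N_n=o(\sqrt n)$, then $\liminf R_n\ge\liminf L_n/n$.*

*Proof.* See Appendix A. ∎

By the Borel–Cantelli lemma, a scheme with $\log N_n=o(\sqrt n)$ therefore attains $I$ whenever $\liminf L_n/n\ge I$ a.s.

**Example 3.3 (Exact matching can prevent decoding).** Let the input be binary and let $Y_t=(\tilde X_t,T_t)$. Here $\tilde X_t$ is $X_t$ passed through a BSC with crossover probability $1/4$, and $T_t$ is a conditionally independent bit with mean $\frac12+4^{-t}X_1$. Under i.i.d. uniform inputs the information rate is positive, but $P(X_1=1|Y^t)$ stays bounded away from $0$ and $1$. Under any scheme,
$$\mathbb P(T_t=1|Y^{t-1})=\tfrac12+4^{-t}\,\mathbb P(X_1=1|Y^{t-1}).$$
A deterministic scheme with exactly the prescribed output law must therefore have the prescribed posterior for $X_1$. Its receiver never learns $X_1$, which is a function of the message point. Such a scheme achieves no positive rate.

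## 4 Achieving the Directed Information

### 4.1 Main Results

**Theorem 4.1 (Achievability).** *For every stationary ergodic pair $(p,W)$ with finite alphabets, the posterior matching scheme attains the directed information rate*
$$I=\lim_n\tfrac1nI(X^n\to Y^n).$$

By Lemma 3.1, any input constraint that holds a.s. under $P$ is also met a.s. by the scheme.

The next result requires no stationarity. Call a history $h=(x^s,y^s)$, $s\ge0$, *possible* if $W(y^s\|x^s)>0$. Let $I_m(h)$ be the largest directed information, over all input laws, of the $m$ channel uses that follow $h$. Define
$$C_m=\frac1m\inf_{h\text{ possible}}I_m(h),\qquad C=\sup_mC_m .$$

**Theorem 4.2 (Capacity).** *For every channel with finite alphabets, there is an input law whose posterior matching scheme attains $C$. For every FSC, there is a single posterior matching scheme that attains the feedback capacity from every initial state.*

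### 4.2 Proofs of Theorems 4.1 and 4.2

The piece containing $\Theta$ has posterior density $W(Y^n\|X^n)/Q_n(Y^n)$, so it is short unless $Q_n(Y^n)$ is large. The danger is thus that the seed makes the outputs too predictable. Matching ensures that recent seeds do not help in predicting them. Older seeds act on the future only through older inputs. Hence the seed predicts no better than the distant input history does. The following lemma makes this precise.

For $s<n$, define
$$D(s,n)=\sum_{t=s+1}^n\log W_t(Y_t|X^t,Y^{t-1})-\log P(Y_{s+1}^n|X^s,Y^s).$$

**Lemma 4.1.** *Consider an unbiased scheme and fixed times $n_0<n_1<\cdots$. Suppose that each step $t\in(n_k,n_{k+1}]$ is matched with look-ahead at least $n_{k+1}-t+1$. Then there is an a.s. finite random variable $B$ such that, for all $k$,*
$$L_{n_k}\ge\sum_{i<k}D(n_i,n_{i+1})-B .$$

*Proof.* Put $q_k=Q_{n_k}(Y^{n_k})$ and $w_k=W(Y^{n_k}\|X^{n_k})$. Keeping only the transmitted word in the sum (2) gives
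$$q_k\ge2^{-L_{n_k}}w_k>0\quad\text{a.s.}\tag{4}$$
Applying (3) at the steps $n_{k+1},n_{k+1}-1,\dots,n_k+1$ gives
$$q_{k+1}=Q_{n_k}(Y^{n_{k+1}}).$$
Therefore $q_{k+1}/q_k$ is the probability assigned to the block $Y_{n_k+1}^{n_{k+1}}$ by the p.m.f. $Q_{n_k}(\cdot|Y^{n_k})$. This p.m.f. is determined by $\mathcal F_k=\sigma(X^{n_k},Y^{n_k},V^{n_k})$. By Lemma 3.1, the true law of the block given $\mathcal F_k$ is $P(\cdot|X^{n_k},Y^{n_k})$. It follows that
$$\Lambda_k=\prod_{i<k}\frac{q_{i+1}/q_i}{P(Y_{n_i+1}^{n_{i+1}}|X^{n_i},Y^{n_i})}$$
is a nonnegative supermartingale with respect to $(\mathcal F_k)$, and so is a.s. bounded. By (4),
$$L_{n_k}\ge\log\frac{w_k}{q_k}=\sum_{i<k}D(n_i,n_{i+1})-\log\Lambda_k+\log\frac{w_0}{q_0}.\qquad∎$$

The sum in Lemma 4.1 is a function of the inputs and outputs alone, and these have law $P$. The rest of the analysis concerns only the prescribed law.

*Proof of Theorem 4.1.* Extend $U_t=(X_t,Y_t)$ to a two-sided stationary process, and write $U^-=U_{-\infty}^0$. Let $\bar H$ denote entropy rate. Then
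$$I=\bar H(Y)-H(Y_1|X_1,U^-).$$

Fix $d$, and choose $s_0$ such that $d_t\ge d$ for $t>s_0$. Apply Lemma 4.1 with $n_k=s_0+r+kd$, once for each $r=0,\dots,d-1$. Since $L_n$ is nondecreasing, adding the $d$ bounds gives
$$d\,L_n\ge\sum_{s=s_0}^{n-d}D(s,s+d)-B'$$
for all large $n$, with $B'$ a.s. finite. Apply Lemma 2.2 to each of the two terms in $D(s,s+d)$. We obtain, a.s.,
$$\liminf_n\frac{L_n}n\ge\frac1dH(Y_1^d|U^-)-H(Y_1|X_1,U^-).\tag{5}$$
Finally,
$$0\le H(Y_1^d)-H(Y_1^d|U^-)\le I(U_1^d;U^-)=H(U_1^d)-d\bar H(U)=o(d).$$
So the right side of (5) tends to $I$ as $d\to\infty$. Lemma 3.2 completes the proof. ∎

*Proof of Theorem 4.2.* Put $n_0=0$ and $n_{k+1}=n_k+m_k$, where $m_k$ maximizes $C_m$ over $m\le d_{n_k+1}$. Then $C_{m_k}\to C$. On the block $(n_k,n_{k+1}]$, let $p$ be an input law achieving $I_{m_k}(h)$, where $h$ is the history at time $n_k$.

Write $D_k=D(n_k,n_{k+1})$. Its conditional mean given $h$ is $I_{m_k}(h)\ge m_kC_{m_k}$. Also, $|D_k|$ is at most $-\log$ of the conditional probability of the input/output block. This block takes at most $(|\mathcal X||\mathcal Y|)^{m_k}$ values, so $ED_k^2=O(m_k^2)$.

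We have $\sum_km_k^2/n_{k+1}^2<\infty$. The strong law for martingales therefore gives
$$\liminf_k\frac1{n_k}\sum_{i<k}D_i\ge C\quad\text{a.s.}$$
Since $n_{k+1}/n_k\to1$, the first claim follows from Lemmas 4.1 and 3.2.

For an FSC, apply this with a uniform initial state. The a.s. conclusion then holds from each initial state. After a possible history, the channel is the same FSC with another initial law. A code of length $m$ and rate $R$, with error probability at most $\varepsilon$ from every state, has error probability at most $\varepsilon$ under every initial law. For a deterministic feedback code, the directed information equals the mutual information between the message and the outputs. Fano's inequality thus gives $mC_m\ge(1-\varepsilon)mR-1$. Hence $C$ is at least the feedback capacity. ∎

## 5 Exact Matching and Error Probability

When the channel and the input law have states, the entire future can be matched at once. Before step $t$, let $s_j$ and $\alpha^{(j)}$ be the input state and the forward vector determined by $(\xi_j,y^{t-1})$. The *exact scheme* applies Lemma 2.1 to the equations
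$$\sum_{j:\,s_j=s}|J_j|\,\alpha^{(j)}(z)\,\big(a_j(x)-p_t(x|s,y^{t-1})\big)=0,\qquad s\in\mathcal S_{t-1},\ z\in\mathcal Z,\ x\in\mathcal X.\tag{6}$$
One assignment of inputs thus matches the posterior simultaneously for every value of the hidden state.

**Theorem 5.1 (Exact matching).** *Consider an FSC and an input law with finite state sets $\mathcal S_t$. The exact scheme is unbiased. For every fixed $V$, with $\Theta$ uniform:*

1. *$(S_{t-1},Z_{t-1},X_t,Y^t)$ has its prescribed law for every $t$. In particular, so does the whole output process.*
2. *The posterior density at $\Theta$ equals $2^{i_n}$, and $L_n\ge i_n$.*
3. *$N_n\le1+|\mathcal X||\mathcal Z|\sum_{t<n}|\mathcal S_t|$.*

*Proof.* Given $V$, the probability that $(S_{t-1},Z_{t-1},X_t,Y^{t-1})=(s,z,x,y^{t-1})$ is
$$\sum_{j:s_j=s}|J_j|\,\alpha^{(j)}(z)\,a_j(x).$$
By (6), $X_t$ has conditional law $p_t(\cdot|s,y^{t-1})$ given the other three variables, as it does under $P$. The variables $(Y_t,Z_t,S_t)$ are generated from these four by the same rule in both cases. Claim 1 follows by induction.

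The posterior density on the piece containing $\Theta$ is $W(Y^n\|X^n)/\mathbb P(Y^n|V)$, which equals $2^{i_n}$ by claim 1. Its integral over that piece is at most one, which gives claim 2. Unbiasedness and claim 3 follow from Lemma 2.1. ∎

For a channel and an input law of Markov order $d$, take the states to be the last $d$ input/output pairs. Claim 1 is then the matching proposed in [3], obtained for finite alphabets with a scalar message point and $O(n)$ cuts.

The exact scheme also gives block codes. Let the digits of $\Theta$ be $k$ message bits, then $\mu$ random affine checks on these bits, then fair bits. After $n$ steps, the receiver finds a left endpoint that passes the checks and outputs its first $k$ digits. If $L_n\ge k+\mu$, some endpoint shares its first $k+\mu$ digits with $\Theta$, as shown in the proof of Lemma 3.2. An endpoint with wrong message bits passes with probability $2^{-\mu}$. If $N$ bounds the number of pieces, the error probability is therefore at most
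$$P(i_n<k+\mu)+N2^{-\mu}.\tag{7}$$
Some fixed value of the seed and of the trailing digits also satisfies this bound. We call the result a *matching code*. Such codes are nearly as good as any others.

**Theorem 5.2 (Finite block length).** *For every FSC with a given initial law, there is a constant $c$ with the following property. If $n\ge2$ and an $(n,M,\varepsilon)$ code exists, then there is a matching code of length $n$ with at least $Mn^{-c}$ messages, at most $n^c$ pieces, and error probability at most $\varepsilon+c/n$.*

*Proof.* Let $p$ be the input law induced by the given code. For this law, $i_n$ is the information density between the message and $Y^n$. As in the converse of Verdú and Han [22], the probability that decoding is correct and $i_n\le\log(M/n)$ is at most $\sum_{y^n}\frac1M\cdot\frac MnP(y^n)=\frac1n$. Hence
$$P\big(i_n\le\log(M/n)\big)\le\varepsilon+1/n.\tag{8}$$

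We now replace $p$ by a law with polynomially many states. Put $b=1+n^{-2}$ and $\beta=b^n\le e^{1/n}$. Let $s_0=\alpha_0$. Obtain $s_t$ from $s_{t-1}M(x_t,y_t)$ by rounding each positive coordinate down to an integer power of $b$. The matrices are nonnegative, so
$$s_t\le\alpha_t\le\beta s_t\quad\text{coordinatewise, for } t\le n.$$
The positive coordinates of $\alpha_t$ lie in $[\gamma^{n+1},1]$, where $\gamma$ is the least positive initial or transition probability. Thus $s_t$ takes $O(n^{3|\mathcal Z|})$ values.

For fixed $y^n$, regard $p(\cdot\|y^{n-1})$ as a p.m.f. on $\mathcal X^n$. Let $p'_t(x|s,y^{t-1})$ be the conditional probability of $x_t=x$ given $s_{t-1}=s$ under this p.m.f., defined arbitrarily if $s$ has probability zero. This is the reduction to Markov policies of Derman and Strauch [23]. By induction on $t$, the state $s_t$ has the same distribution under $p(\cdot\|y^{n-1})$ and under $p'(\cdot\|y^{n-1})$. Denote this distribution at $t=n$ by $\pi(s|y^n)$, and put
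$$\hat P(s,y^n)=\pi(s|y^n)\|s\|_1,\qquad \hat\imath=\log\frac{\|s_n\|_1}{\sum_s\hat P(s,y^n)}.$$

Let $P'$ and $i_n'$ belong to the pair $(p',W)$. Under either $P$ or $P'$, the p.m.f. of $(s_n,Y^n)$ lies between $\hat P$ and $\beta\hat P$. Consequently both $i_n$ and $i'_n$ are within $\log\beta$ of $\hat\imath$. Since $2\log\beta\le2$, for every $\lambda$,
$$P'(i'_n<\lambda)\le\beta\,P(\hat\imath<\lambda+\log\beta)\le\beta\,P(i_n<\lambda+2).\tag{9}$$

The exact scheme for $(p',W)$ has at most $N=n^{O(1)}$ pieces. Take $\mu=\lceil\log(nN)\rceil$ and $k=\lfloor\log(M/n)\rfloor-2-\mu$, so that $k\ge\log M-O(\log n)$. If $k<1$, a code with one message suffices. Otherwise (7), (8) and (9) bound the error probability by $e^{1/n}(\varepsilon+1/n)+1/n$. ∎

## 6 Extensions

### 6.1 Unknown Channels

Shayevitz and Feder also asked whether posterior matching can be made universal. Universality through random codebooks is well studied [24, 25]. Here it follows by matching for many channels at once, with no channel estimation.

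**Theorem 6.1.** *For every finite-state input law $p$ there is a splitting scheme, independent of the channel, with the following property. On every FSC with the given alphabets, a.s., $\Theta_0\in\Delta_n$ for all large $n$ and*
$$\liminf_nR_n\ge\liminf_n i_n/n.$$
*In particular, for i.i.d. inputs it attains $I(X;Y)$ on every discrete memoryless channel with these alphabets.*

The null set of bad seeds may depend on the channel.

*Proof.* At step $t$, put $d=d_t$ and consider an FSC with $d$ states. Treat its $\kappa=d^2|\mathcal X||\mathcal Y|+d$ transition and initial probabilities as indeterminates. For each $u$, the difference between the two sides of (3) is a polynomial of degree at most $t+d$ in these indeterminates. Require all its coefficients to vanish.

This gives at most $|\mathcal Y|^d(t+d+1)^\kappa$ linear equations in the allocation, all satisfied by $\bar a$. Apply Lemma 2.1 to them. The scheme is unbiased and has $\log N_n=O(d_n^2\log n)$. On any given FSC, it is matched with look-ahead $d_t$ as soon as $d_t\ge|\mathcal Z|$.

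Now fix an FSC and an integer $d$, and apply Lemma 4.1 with $n_k=n_0+kd$ and $n_0$ large. Given $(X^{n_k},Y^{n_k})$, the law of the next output block is a mixture of p.m.f.'s indexed by $(s,z)\in\mathcal S\times\mathcal Z$. Each of these depends on the past only through $Y^{n_k}$. The mixture is therefore at most $|\mathcal S||\mathcal Z|$ times their uniform average $\bar P(\cdot|Y^{n_k})$.

The product of the ratios $\bar P(Y_{n_i+1}^{n_{i+1}}|Y^{n_i})/P(Y_{n_i+1}^{n_{i+1}}|Y^{n_i})$ over $i<k$ is a nonnegative supermartingale in the output filtration, so it is a.s. bounded. Hence
$$L_{n_k}\ge i_{n_k}-k\log(|\mathcal S||\mathcal Z|)-B''$$
with $B''$ a.s. finite. Divide by $n_k$, let $k\to\infty$ and then $d\to\infty$, and apply Lemma 3.2. ∎

### 6.2 Multiple Access

Consider a discrete memoryless multiple-access channel $W(y|x',x'')$ with noiseless feedback to both transmitters. Write
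$$I(X'^m\to Y^m\|X''^m)=\sum_{t\le m}I(X'^t;Y_t|X''^t,Y^{t-1}).$$
Kramer [26] showed that the feedback capacity region is the closure of the union of the regions
$$mR'\le I(X'^m\to Y^m\|X''^m),\qquad mR''\le I(X''^m\to Y^m\|X'^m),$$
$$m(R'+R'')\le I((X',X'')^m\to Y^m).$$
The union is over all $m$ and all product input laws $p'(x'^m\|y^{m-1})\,p''(x''^m\|y^{m-1})$. For the two-user Gaussian channel, Ozarow's extension of the Schalkwijk–Kailath scheme is optimal [27]. The following is a counterpart for finite alphabets.

**Theorem 6.2.** *On every two-user discrete memoryless multiple-access channel, each interior point of the feedback capacity region is attained by time sharing between two pairs of splitting schemes. In each pair, the partitions have $O(n)$ and $O(n^2)$ pieces.*

*Proof.* By symmetry, the chain rule and time sharing, it suffices to attain the corner point
$$mR'=I(X'^m\to Y^m),\qquad mR''=I(X''^m\to Y^m\|X'^m).$$
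Repeat $p'$ and $p''$ independently on successive blocks of length $m$. Give the transmitters independent message points, and independent seeds known to all terminals.

The first transmitter matches with look-ahead $m$ for the channel
$$W'(y^n\|x'^n)=\sum_{x''^n}p''(x''^n\|y^{n-1})\prod_{t\le n}W(y_t|x_t',x_t'').$$
The second considers the channel with output $\tilde y_t=(x'_t,y_t)$ and kernel
$$p'_t(x_t'|x'^{t-1},y^{t-1})\,W(y_t|x_t',x_t'').$$
It does not know $x'^{t-1}$, but it knows the first transmitter's $O(t)$ labels. It imposes (3), with look-ahead $m$, for each of these labels. Its partition thus has $O(n^2)$ pieces, and depends only on the outputs and the seeds.

Given the past, the two allocations are independent and have their nominal means. Lemma 3.1 therefore holds for the joint process, with $V$ comprising both seeds.

After averaging over the second seed and message point, the first transmitter faces exactly the channel $W'$. Lemma 4.1 applies to it directly. The proof of that lemma uses only Lemma 3.1 and the equations (3) along the realized outputs. Since $X'^{t-1}$ is always one of the labels, the proof applies to the second transmitter as well.

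Take $n_k=km$. For each transmitter, the variables $D(n_k,n_{k+1})$ are i.i.d., with means $mR'$ and $mR''$ respectively. For the second mean, we use that $X'_t$ is independent of $X''^t$ given $(X'^{t-1},Y^{t-1})$. The strong law and Lemma 3.2, applied to each partition, complete the proof. ∎

## 7 Discussion

On a memoryless channel, matching the input to the posterior also makes the output law correct. With memory, it is this second property that we have kept. A correct forecast over a slowly growing horizon already forces the piece containing the message point to shrink at the directed information rate, for every stationary ergodic pair on finite alphabets. Since it imposes few equations, the receiver never has more than $n\,\mathrm{polylog}\,n$ candidate input histories to consider.

Some features of the memoryless theory have not been recovered. Our encoder stores the whole partition, whereas that of [3] updates one number by a fixed function. Our operation count assumes real arithmetic and access to the input law, and it does not address finding an optimal law. We have not studied error exponents or continuous alphabets.

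It would also be useful to replace the seed by an explicit selection rule, and to determine for which pairs the parity digits can be omitted. Example 3.3 shows that, under exact matching, even exponentially fading memory does not guarantee this.

## Appendix A: Proofs of Lemmas

*Proof of Lemma 2.1.* Start from $a=\bar a$, and let $k_j$ be the number of positive entries in row $j$. Suppose that $\sum_j(k_j-1)>K$. Choose at most $K+1$ rows over which this sum already exceeds $K$.

Consider the matrices with zero row sums that are supported on the positive entries of the chosen rows. They form a space of dimension greater than $K$. This space contains a nonzero $\delta$ that satisfies the homogeneous parts of the $K$ equations.

Let $u,v>0$ be maximal such that $a+u\delta\ge0$ and $a-v\delta\ge0$. Both are finite, because $\delta$ has entries of both signs. Move to $a+u\delta$ with probability $v/(u+v)$, and otherwise to $a-v\delta$. The move has mean zero, preserves the row sums and the equations, and removes at least one positive entry without creating any.

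The procedure stops after at most $N|\mathcal X|$ moves, with $\sum_jk_j\le N+K$. Each move requires solving a linear system of size $O(K)$. ∎

*Proof of Lemma 3.2.* The vectors $G_i$ are independent of $(\Theta,V,Y^n)$. Condition on the latter, which fixes the endpoints and $\mu_n$.

Suppose that an endpoint $\theta$ first differs from $\Theta$ in digit $j$, and let $e$ be the digitwise sum of $\theta$ and $\Theta$ modulo 2. Then $\theta$ passes check $i$ if and only if
$$e_{i^2}=\langle G_i,(e_1,\dots,e_{i^2-1})\rangle .$$
For $i^2>j$, these events are independent and have probability $1/2$. The probability that some endpoint passes the first $\mu_n$ checks after its first wrong digit is therefore at most $N_n2^{-\mu_n}\le n^{-2}$.

If the decoder errs, then $\theta^*$ has a wrong digit among its first $\rho_n^2$. The first check after that digit has index at most $\rho_n+1$, and $\theta^*$ passes all checks up to index $\rho_n+\mu_n$. So the event just bounded has occurred. This proves the first claim.

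For the second, let $[u,v)$ be the piece containing $\Theta$, and put $k=\lfloor L_n\rfloor$. Since $v-u\le2^{-k}$, the integer $\lfloor2^k\Theta\rfloor$ equals $\lfloor2^ku\rfloor$ or $\lfloor2^kv\rfloor$. If $v=1$ it equals the former, and otherwise $v$ is itself a left endpoint. Hence some left endpoint shares its first $k$ digits with $\Theta$, and
$$r(\theta^*)\ge\min\{n,\lfloor\sqrt{L_n}\rfloor\}.$$
Since $\mu_n=o(\sqrt n)$ and $nR_n=\rho_n^2-\rho_n$, the claim follows. ∎
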